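# Predicate List Privacy Under Function Recoverability: Sharp Limits of the Converse Bound and of Add-Noise Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user must let a querier recover a $k$-valued function of its data with probability at least $\rho$, and wants to keep a predicate of the data off the querier's list of $l$ guesses. When the predicate is the data itself, Nageswaran and Narayan gave a converse bound for list privacy and met it with an add-noise response for $k=2$. We determine how far these two tools reach for arbitrary predicates. The direct extension of the converse is always tight if and only if $k=2$ or $l=1$. In the worst case over sources and $\rho$, it exceeds list privacy by a factor that we identify to within $1+o(1)$ as $k,l\to\infty$ at any relative speed. This factor passes from $\ln k$ to $l/4$ along an explicit curve. For $k\ge3$ and $l\ge2$, the worst additive error has order $\sqrt{\min\{d,l\}}/l$ when each predicate value occurs with at most $d\le k$ function values; the upper bound here uses the recent solution of the Komlós problem. In the same range, add-noise responses lose a worst-case factor of exactly $\min\{k-1,l\}$.

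## I. Introduction

A user holds finite-valued data $X$ and releases a randomized response that must equal $f(X)$ with probability at least $\rho$. The sensitive part of the data is a predicate $Y=h(X)$. After seeing the response, the querier writes down $l$ candidates for $Y$. The user's privacy is the probability that all of them are wrong.

For instance, $X$ may be a medical record, $f(X)$ a prescription that has to be reported, and $Y$ the diagnosis. One diagnosis can lead to several prescriptions, and one prescription can fit several diagnoses. The patient is harmed as soon as the true diagnosis appears on a short list.

Nageswaran and Narayan treated two special cases. For $l=1$ and any predicate, they found the maximum privacy exactly [2, Proposition 3]. For $Y=X$ and any $l$, they proved a converse bound and achieved it for binary $f$ by adding noise to $f(X)$ [1]. They conjectured that this bound is tight for every $f$, and asked whether add-noise responses always suffice. Both converses come from one strategy of the querier: fix a core of candidates in advance, and complete the list after seeing the response. This strategy gives a bound $\pi_u$ on the maximum privacy $\pi$ for every predicate and list size.

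We measure how much this converse, and the add-noise restriction, can lose.

- Theorem 1 gives the worst ratio $\pi_u/\pi$, including its leading constant, as $k,l\to\infty$. The ratio is unbounded.
- Theorem 2 gives the order of the worst difference $\pi_u-\pi$. It also shows that $\pi_u$ becomes a *lower* bound once the list is lengthened by $O(\sqrt d)$ entries, where each predicate value occurs with at most $d$ function values.
- Theorem 3 gives the exact worst-case loss of add-noise responses, both as a ratio (for $k\ge3$, $l\ge2$) and as a difference.

The setting of [1] has $d=1$. There, as a by-product, the conjectured equality fails, but only by $O(1/l)$.

Probability-of-error privacy for private data correlated with useful data is studied in [3]. Wang, Basciftci and Ishwar [4] show that a mechanism that sees only the useful data can be strictly inferior; Theorem 3 quantifies this effect for lists. Minimax arguments are standard in the study of leakage [5], as is the description of a random list by its inclusion probabilities [6].

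Our starting point is that $\pi_u$ is the value of a nonmetric version of fault-tolerant facility location [7], and $\pi$ is the value of its linear relaxation. The closest results to Theorem 1 concern the special case of set covering. There Lovász [8] bounds the ratio of the integer and fractional optima by $1+\ln k$ for $k$ constraints, and Balas [9] shows that the best bound for $n$ variables is $\lfloor (n+1)^2/4\rfloor/n$. Random instances of polynomial size are analyzed, up to constant factors, in [10]. We know of no earlier determination of the curve joining the bounds of [8] and [9]. Our proofs use randomized rounding [11], the digit-by-digit rounding of [12], and the Komlós bound of Guo, Fang and Lu [13] in the form given by Karingula and Lovett [14].

Section II sets up the model. Section III states and proves the results, and Section IV lists what remains open.

## II. Preliminaries

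A *source* consists of a random variable $X$ with a positive pmf $P_X$ on a finite set $\mathcal X$, and surjections $f:\mathcal X\to\mathcal Z$ and $h:\mathcal X\to\mathcal Y$. Here $|\mathcal Z|=k\ge2$ and $|\mathcal Y|=m$. Put $Y=h(X)$ and
$$p_i(y)=P(f(X)=i,\ Y=y),\qquad p=\sum_{i\in\mathcal Z}p_i .$$
The *degree* of the source is $\max_y|\{i:p_i(y)>0\}|$. It is at most $k$, and equals $1$ if $Y=X$.

For a vector $v$ on $\mathcal Y$, write $v(A)=\sum_{y\in A}v(y)$. Minima, maxima, products and inequalities of vectors are coordinatewise. Also, $[n]=\{1,\dots,n\}$ and $t^+=\max\{t,0\}$.

**Definition 1** ([1], [2]). A *$\rho$-recoverable query response* ($\rho$-QR) is a stochastic matrix $W:\mathcal X\to\mathcal Z$ with $W(f(x)|x)\ge\rho$ for all $x$. It is *add-noise* if the row $W(\cdot|x)$ depends on $x$ only through $f(x)$.

**Definition 2.** Let $1\le l<m$, and let $F$ be the output of $W$ on input $X$. *Predicate list $\rho$-privacy* is
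$$\pi^{(l)}(\rho)=\max_W\ \min_{(L_j)}\ P(Y\notin L_F),$$
where $W$ ranges over $\rho$-QRs and the $L_j$, $j\in\mathcal Z$, range over $l$-subsets of $\mathcal Y$. The same maximum over add-noise $\rho$-QRs is denoted by $\pi_a^{(l)}(\rho)$.

**Definition 3.** A *strategy* is a collection $(a,(b_i)_{i\in\mathcal Z})$ of nonnegative vectors on $\mathcal Y$ with $a+b_i\le1$ for all $i$. Its *size* and *value* are, respectively,
$$a(\mathcal Y)+\max_i b_i(\mathcal Y)\qquad\text{and}\qquad \langle p,a\rangle+\rho\sum_i\langle p_i,b_i\rangle .$$
It is *integral* if $a$ and $b_i$ are the indicators of a *core* $\Lambda$ and of *completions* $T_i$.

Every value lies in $[0,1]$. A querier who uses the list $\Lambda\cup T_j$ on seeing $j$ succeeds with probability at least the value, against every $\rho$-QR. Hence $\pi^{(l)}(\rho)\le\pi_u^{(l)}(\rho)$, where for any $l\ge1$
$$\pi_u^{(l)}(\rho)=1-\max_{|\Lambda|\le l}\Big[p(\Lambda)+\rho\sum_i\ \max_{T\subseteq\mathcal Y\setminus\Lambda,\ |T|\le l-|\Lambda|}p_i(T)\Big].\tag{1}$$

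*Remark.* For $Y=X$, (1) is the bound of [1, Theorem 1(iii)]. For $l=1$, it is the formula of [2, Proposition 3].

We omit $l$ and $\rho$ when they are clear. All suprema over sources are subject to $m>l$. Suprema of ratios are over $0\le\rho<1$, where the denominators are positive by (13) below.

Our examples are *set sources*. Given nonempty sets $B_i$, $i\in\mathcal Z$, with union $\mathcal Y$, let $X$ be uniform on the $M=\sum_i|B_i|$ pairs $(i,y)$ with $y\in B_i$. Let $f$ and $h$ be the two coordinates.

## III. Predicate List $\rho$-Privacy

The bound (1) credits the querier, after a false response, only for candidates that appear in all of its lists. A querier who randomizes can do better, because the user cannot tell which false response leads to a list that misses $Y$. The results below measure the worth of this randomization.

Define
$$\psi(w)=(1-2\sqrt w)\ln(1-2\sqrt w)-2(1-\sqrt w)\ln(1-\sqrt w),\qquad 0\le w\le\tfrac14,$$
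with $0\ln0=0$. This function increases from $0$ to $\ln2$. Put $\psi(w)=\infty$ for $w>1/4$, and
$$\Phi(k,l)=l\,\psi^{-1}\Big(\min\Big\{\frac{\ln k}{l},\ \ln2\Big\}\Big).$$

**Theorem 1.** *Let $R(k,l)$ be the supremum of $\pi_u^{(l)}(\rho)/\pi^{(l)}(\rho)$ over $\rho$ and all sources with $k$ function values.*

*(i) $R(k,l)=1$ if and only if $k=2$ or $l=1$.*

*(ii) $R(k,l)/\Phi(k,l)\to1$ as $\min\{k,l\}\to\infty$.*

**Theorem 2.** *(i) For every source of degree at most $d$ and all $l,\rho$,*
$$\pi_u^{(l+\lceil72\sqrt{d+1}\rceil)}(\rho)\ \le\ \pi^{(l)}(\rho)\ \le\ \pi_u^{(l)}(\rho).$$

*(ii) There are absolute constants $c,C>0$ such that, for $k\ge3$, $l\ge2$ and $1\le d\le k$,*
$$c\,\frac{\sqrt{\min\{d,l\}}}{l}\ \le\ \sup\big[\pi_u^{(l)}(\rho)-\pi^{(l)}(\rho)\big]\ \le\ C\,\frac{\sqrt{\min\{d,l\}}}{l}.$$
*The supremum is over $\rho$ and all sources with $k$ function values and degree at most $d$.*

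**Theorem 3.** *(i) For $k\ge3$ and $l\ge2$, the supremum of $\pi^{(l)}(\rho)/\pi_a^{(l)}(\rho)$ over $\rho$ and all sources with $k$ function values equals $\min\{k-1,l\}$.*

*(ii) For each $0\le\rho\le1$, the supremum of $\pi^{(l)}(\rho)-\pi_a^{(l)}(\rho)$ over all sources and list sizes equals $\rho(1-\rho)$.*

*Remarks.*

(i) If $\ln k=o(l)$, then $\Phi(k,l)\sim\ln k$. If $k\ge2^l$, then $\Phi(k,l)=l/4$.

(ii) Large ratios require high recoverability. Indeed $\pi_u(\rho)\le\pi(0)$, so by (13) the ratios in Theorems 1 and 3 are at most $1/(1-\rho)$.

(iii) For $k\ge3$, $l\ge2$ and $d\le\min\{k,l\}$, the order $\sqrt d$ in Theorem 2(i) cannot be reduced. This follows from Theorem 2(ii), since Lemma 4(iii) below gives $\pi_u^{(l+j)}\ge\pi_u^{(l)}-j/l$.

(iv) The only result we use beyond textbook facts is the following, and it enters only the upper estimates for $\pi_u$ in Theorem 2.

> **Komlós bound** ([13]; [14, Theorem 1.2]). If $v_1,\dots,v_n\in\mathbb R^N$ have Euclidean norm at most $1$, then some signs $\varepsilon_j\in\{-1,1\}$ satisfy $\|\sum_j\varepsilon_jv_j\|_\infty\le36$.

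Up to constants, the theorems of Beck and Fiala [15] and of Spencer [16] can replace it for $d=1$ and $d=k$, respectively.

*Example.* Let $m=2r$ and $l=2r-1$, and take the set source formed by all $r$-subsets of $\mathcal Y$. On seeing $j$, let the querier list everything except a uniformly random point outside $B_j$. It errs only after a false response, and then with probability at most $1/r$. Thus $\pi\le(1-\rho)/r$.

In (1), a core with fewer than $r$ points leaves an error of at least $(1-\rho)(r+1)/(2r)$. Any larger core has its complement inside some $B_i$. The completion $T_i$ then misses a point of $B_i\setminus\Lambda$, which leaves an error of at least $1/M$. So for $\rho$ close to $1$, we get $\pi_u/\pi\ge(r+1)/2=(l+3)/4$. ∎

The next two lemmas are proved in the Appendix. Let $G=\{g\in[0,1]^{\mathcal Y}:g(\mathcal Y)\le l\}$ and $s=m-l$.

**Lemma 4.** *(i) With $\xi_j=1-g_j$ and minima over $(g_j)\in G^k$,*
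$$\pi=\min\sum_i\Big[\rho\langle p_i,\xi_i\rangle+(1-\rho)\big\langle p_i,\max_j\xi_j\big\rangle\Big],\tag{2}$$
$$\pi_a=\min\sum_i\Big[\rho\langle p_i,\xi_i\rangle+(1-\rho)\max_j\langle p_i,\xi_j\rangle\Big].\tag{3}$$
*Moreover, $1-\pi$ is the largest value of a strategy of size at most $l$. Restricting (2) to $\{0,1\}$-valued $g_j$ gives $\pi_u$.*

*(ii) Call $z\in[0,1]^{\mathcal Y}$ feasible if $z(\mathcal Y)\ge s$, and put*
$$J(z)=(1-\rho)\langle p,z\rangle+\rho\sum_i\kappa_i(z),\qquad \kappa_i(z)=\int_0^\infty\big(s-z(\{y:p_i(y)\le\theta\})\big)^+d\theta .$$
*Then $\pi$ is the minimum of $J$ over feasible $z$, and $\pi_u$ is its minimum over feasible $\{0,1\}$-valued $z$. For a set source and feasible $z$,*
$$M\,J(z)=\sum_i\Big[(1-\rho)\,z(B_i)+\rho\big(s-z(\mathcal Y\setminus B_i)\big)^+\Big].\tag{4}$$

*(iii) If an integral strategy has size $l'$ and value $V$, then $1-\pi_u^{(l)}\ge V-(l'-l)^+/l$.*

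*(iv) The number of function values of a source can be increased at will, with no change in its degree and arbitrarily small changes in $\pi$, $\pi_a$ and $\pi_u$.*

**Lemma 5.** *(i) The function $\psi$ is convex on $[0,\infty)$, and $\psi(w)/w$ increases from $1$ to $4\ln2$ on $(0,1/4]$.*

*(ii) Let $\omega(n,t,r)$ be the probability that a uniformly random $t$-subset of $[n]$ misses a given $r$-subset. Then*
$$\omega(n,t,r)\le(n+1)\,e^{-n\psi(tr/n^2)},\qquad\text{and}\qquad \omega(n,r,r)\ge\frac{e^{-n\psi(r^2/n^2)}}{n+1}\ \ \text{ if } r\le n/2 .$$

### Proof of Theorem 1

(i) Let $l=1$. A strategy of size at most $1$ with $a(\mathcal Y)=t$ has value at most
$$t\max_yp(y)+(1-t)\,\rho\sum_i\max_yp_i(y)\le1-\pi_u .$$
This recovers [2, Proposition 3].

Let $\mathcal Z=\{0,1\}$. We use a network-flow argument of the kind used for recoverable selection in [17]. Take a minimizer in (2), and let $\mathcal Y_0$ be the set on which it has $g_0\ge g_1$. Consider the polytope of pairs in $G^2$ with $g_0\ge g_1$ on $\mathcal Y_0$ and $g_0\le g_1$ elsewhere. The objective in (2) is affine on it. The polytope is defined by integer bounds on the variables and on the forms
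$$g_0(y)-g_1(y)\quad(y\in\mathcal Y),\qquad -g_0(\mathcal Y),\qquad g_1(\mathcal Y).$$
Each variable occurs in these forms once with coefficient $1$ and once with coefficient $-1$. Their matrix is therefore totally unimodular, so there is an integral minimizer and $\pi=\pi_u$.

For $k\ge3$ and $l\ge2$, we have $R(k,l)>1$ by Step 3 in the proof of Theorem 2.

(ii) Fix $0<\epsilon<1$. Limits are as $\min\{k,l\}\to\infty$ and are uniform over sources and $\rho$. Inequalities are asserted for $\min\{k,l\}$ sufficiently large. Step 1 constructs a source with a large ratio, and Steps 2–4 prove the matching upper bound.

*Step 1: the construction.* Let $n=\min\{l,\lfloor(\ln k)^2\rfloor\}$. Then $\Phi(k,n)\sim\Phi(k,l)$, because if $n<l$ both are asymptotic to $\ln k$. Put
$$w=(1-\epsilon)\Phi(k,n)/n,\qquad r=\lfloor n\sqrt w\rfloor .$$
By Lemma 5(i), $r\to\infty$, $r<n/2$ and $n\psi(r^2/n^2)\le(1-\epsilon)\ln k$.

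Draw $N=\lfloor k/n\rfloor$ independent uniform $r$-subsets of $[n]$. By Lemma 5(ii), a given $r$-set meets all of them with probability at most
$$\exp\big(-Nk^{\epsilon-1}/(n+1)\big)<2^{-n},$$
since $n\le(\ln k)^2$. So we can fix the $N$ sets in such a way that no set of at most $r$ points meets them all. Let $(A_i)$ list all their cyclic shifts, with multiplicity. There are $nN\le k$ of these.

Take the set source with $\mathcal Y=[l+1]$ and $B_i=\mathcal Y\setminus A_i$. Here $s=1$, and $p$ equals a constant $\gamma>0$ on $[n]$. By (4), the vector $z=\mathbf 1_{[n]}/r$ gives $\pi\le(1-\rho)\gamma n/r$.

Now let $z$ be feasible and $\{0,1\}$-valued. If it vanishes on some $A_i$, then $J(z)\ge\rho/M$. Otherwise $z([n])\ge r+1$ and $J(z)\ge(1-\rho)\gamma(r+1)$. For $\rho$ close enough to $1$, therefore,
$$\pi_u/\pi\ \ge\ r(r+1)/n=(1-\epsilon+o(1))\,\Phi(k,l).$$
Lemma 4(iv) raises the number of function values to exactly $k$.

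*Step 2: reduction to sampling.* Take any source and any $\rho<1$, and let $z$ minimize $J$. Put $\Phi=\Phi(k,l)$ and $\alpha=(1+\epsilon)\Phi$, so that $\alpha\to\infty$. Let $D=\{y:z(y)<1/\alpha\}$. Since $\sum_y(1-z(y))\le l$,
$$|D|\le n_0:=\frac{l}{1-1/\alpha}.$$
For each $i$, order $D$ by nondecreasing $p_i$. Call $S\subseteq D$ *good* if every initial segment $A$ of each of these $k$ orders satisfies
$$z(A)\le|A\cap S|+1-1/\alpha.\tag{5}$$

Let $z'$ be the indicator of $S\cup(\mathcal Y\setminus D)$, and suppose that $S$ is good. A level set $E=\{y:p_i(y)\le\theta\}$ meets $D$ in an initial segment, so
$$z(E)\le z'(E)+1-1/\alpha .$$
Taking $E=\mathcal Y$ shows that the integer $z'(\mathcal Y)$ exceeds $s-1$. Thus $z'$ is feasible. If the integer $j=s-z'(E)$ is positive, then $s-z(E)\ge j-1+1/\alpha\ge j/\alpha$. Integrating over $\theta$ gives $\kappa_i(z')\le\alpha\kappa_i(z)$ for every $i$.

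We shall find a random $S$ with
$$P(y\in S)\le\alpha z(y)\quad(y\in D),\qquad P(S\text{ is good})=1-o(1).\tag{6}$$
Then $\mathbb E\langle p,z'\rangle\le\alpha\langle p,z\rangle$, so some good $S$ has $\langle p,z'\rangle\le(1+o(1))\alpha\langle p,z\rangle$. It follows that $\pi_u\le J(z')\le(1+o(1))\alpha\pi$, as required.

*Step 3: the case $\ln k\le l^{2/3}$.* Here $\alpha\ge(1+\epsilon/2)\ln k$. Include each $y\in D$ in $S$ independently with probability $\alpha z(y)$. For an integer $j\ge0$, let $A_{ij}$ be the shortest initial segment of the $i$th order with $z(A_{ij})>j+1-1/\alpha$, if there is one. If (5) fails, then $|A_{ij}\cap S|\le j$ for some $i,j$. By Markov's inequality,
$$P(|A_{ij}\cap S|\le j)\le\alpha^j\,\mathbb E\,\alpha^{-|A_{ij}\cap S|}\le\alpha^je^{-(\alpha-1)z(A_{ij})}\le(\alpha e^{1-\alpha})^{j+1}.$$
The sum over $i$ and $j$ is at most $2k\alpha e^{1-\alpha}=o(1)$. This proves (6).

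*Step 4: the case $\ln k>l^{2/3}$.* Here $\alpha\ge l^{2/3}/3$ by Lemma 5(i). We sample without replacement among points of nearly equal weight. Let $q=\lceil\sqrt l\rceil$, and for $0\le j<q$ put
$$D_j=\{y\in D:\lfloor q\alpha z(y)\rfloor=j\},\qquad n_j=|D_j|,\qquad t_j=\lfloor jn_j/q\rfloor .$$
Ignore the empty $D_j$. Let $S$ be the union of independent uniform $t_j$-subsets of the $D_j$. For $y\in D_j$,
$$\alpha z(y)-\frac1q-\frac1{n_j}\ \le\ P(y\in S)\ \le\ \alpha z(y).\tag{7}$$

Cut each of the $k$ orders into consecutive blocks, ending a block as soon as its $z$-mass reaches $1-2/\alpha$. Every block, and the unfinished remainder, has mass less than $1-1/\alpha$. An initial segment containing exactly $j$ whole blocks thus has mass at most $(j+1)(1-1/\alpha)$. Hence $S$ is good if it meets every block. There are at most $kn_0$ blocks in all.

Fix a block $B$ and put $r_j=|B\cap D_j|$. By (7),
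$$\nu:=\mathbb E|S\cap B|=\sum_j\frac{t_jr_j}{n_j}\ \ge\ \alpha-2-\frac{n_0}q-q=(1-o(1))\alpha .$$
In particular, $\nu/n_0\ge(1+\epsilon/2)\Phi/l$. Apply Lemma 5(ii) in each $D_j$. Then apply Jensen's inequality with weights $n_j/n_0$, placing the remaining weight at $0$. This gives
$$P(S\cap B=\emptyset)\le(n_0+1)^q\exp\Big(-\sum_jn_j\,\psi\Big(\frac{t_jr_j}{n_j^2}\Big)\Big)\le(n_0+1)^qe^{-n_0\psi(\nu/n_0)}.\tag{8}$$

If $k\ge2^l$, then $\nu/n_0>1/4$ and the right side of (8) is zero. Otherwise, convexity gives
$$n_0\psi(\nu/n_0)\ge(1+\epsilon/2)\,l\,\psi(\Phi/l)=(1+\epsilon/2)\ln k .$$
Some block is then missed with probability at most $(n_0+1)^{q+1}k^{-\epsilon/2}$. This is $o(1)$, since $\sqrt l\ln l=o(\ln k)$. So (6) holds in this case too. Letting $\epsilon\downarrow0$ completes the proof. ∎

*Remark.* Steps 2–4 never use the relation $p=\sum_ip_i$. Take $s=1$, let $p$ be any nonnegative cost vector, and let $p_i$ be the indicator of $\mathcal Y\setminus A_i$. Together with Step 1, the argument then shows that the worst integrality gap of weighted set covering with $l+1$ variables and $k$ constraints is also $(1+o(1))\Phi(k,l)$.

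### Proof of Theorem 2

Steps 1 and 2 round a strategy $(a,(b_i))$ of size at most $l$ and value $1-\pi$. Steps 3 and 4 construct sources.

*Step 1: rounding by vector balancing.* We may assume that $b_i(y)=0$ whenever $p_i(y)=0$. Write $b_i=(1-a)v_i$, with $0\le v_i\le1$ and $v_i(y)=0$ whenever $b_i(y)=0$. The vectors
$$\mathbf v_y=\big(1,(v_i(y))_{i\in\mathcal Z}\big),\qquad y\in\mathcal Y,$$
have Euclidean norm at most $\sqrt{d+1}$. Each $a'\in[0,1]^{\mathcal Y}$ gives a strategy $(a',((1-a')v_i))$, whose value $V(a')$ is affine in $a'$. We claim that some $a'\in\{0,1\}^{\mathcal Y}$ satisfies
$$V(a')\ge V(a),\qquad\Big\|\sum_y(a'(y)-a(y))\,\mathbf v_y\Big\|_\infty\le36\sqrt{d+1}.\tag{9}$$

Following [12], suppose first that all entries of $a$ are multiples of $2^{-j}$, with $j\ge1$. Apply the Komlós bound to those $\mathbf v_y$ for which $a(y)$ is an odd multiple, and add $\varepsilon_y2^{-j}$ to these entries. Reversing all signs if necessary, this does not decrease $V$. The entries remain in $[0,1]$ and become multiples of $2^{-j+1}$. Repeating until they are integers gives (9), since $\sum_{j\ge1}2^{-j}=1$. For general $a$, keep the $v_i$ fixed, approximate $a$ by dyadic vectors, and pass to a subsequence on which $a'$ is constant.

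By (9), the new strategy has size at most $l+72\sqrt{d+1}$. Replace each $b_i'=(1-a')v_i$ by the $\lceil b_i'(\mathcal Y)\rceil$ points of largest $p_i$ outside the core. The value does not decrease, and the size is at most $l+\lceil72\sqrt{d+1}\rceil$. This proves (i). By Lemma 4(iii),
$$\pi_u-\pi\le\lceil72\sqrt{d+1}\rceil/l.\tag{10}$$

*Step 2: independent rounding.* Put $t=a(\mathcal Y)$, $u=l-t$, $\delta=\sqrt l/2$ and $u'=\lceil u+1+\delta\rceil$. With independent $U_y$ uniform on $[0,1]$, let
$$\Lambda=\{y:U_y\le a(y)\},\qquad T_i=\{y:a(y)<U_y\le a(y)+b_i(y)\}.$$
The expected value of this strategy is $1-\pi$. Whenever $|T_i|>u'$, trim $T_i$ to a uniformly random $u'$-subset.

Given that $y$ was placed in $T_i$, the number $N$ of other points placed there has mean and variance at most $u$. Using $(x-\delta)^+\le x^2/(4\delta)$, the conditional probability that $y$ is trimmed is
$$\mathbb E\,\frac{(N+1-u')^+}{N+1}\le\frac{\mathbb E(N-\mathbb EN-\delta)^+}{u'}\le\frac{u}{4\delta u'}\le\frac1{2\sqrt l}.$$
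The trimmed strategy has size at most $l+(|\Lambda|-t)^++\delta+2$. Also,
$$\mathbb E(|\Lambda|-t)^+=\tfrac12\,\mathbb E\big||\Lambda|-t\big|\le\sqrt l/2 .$$
Taking expectations in Lemma 4(iii) yields
$$\pi_u-\pi\le\frac1{2\sqrt l}+\frac{\sqrt l+2}{l}\le\frac4{\sqrt l}.$$
Together with (10), this proves the upper bound in (ii).

*Step 3: a source of degree one.* Let $l\ge2$. Partition $[l+1]$ into three nonempty sets $B_i$, and take $\rho=1/2$. Here $s=1$ and $M=l+1$. If $z$ equals $1/2$ at one point of each $B_i$ and vanishes elsewhere, then (4) gives $MJ(z)=3/4$. An indicator of one point has $MJ=1$, and an indicator of two or more points has $MJ\ge1$. Thus
$$\pi_u-\pi\ge\frac1{4(l+1)}.$$
By Lemma 4(iv), the supremum in (ii) is at least this large for every $k\ge3$. This proves the lower bound when $\min\{d,l\}<12\cdot48^2$. Since $h$ is a bijection here, it also shows that the equality conjectured in [1] can fail.

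*Step 4: sources of large degree.* Suppose that $\min\{d,l\}\ge12\cdot48^2$. Let $n$ be the largest multiple of $4$ with $12n\le\min\{d,l\}$. Then $n\ge48^2$ and $n\ge\min\{d,l\}/24$. We first find $12n$ sets $A_i\subseteq[n]$ of size $n/2$, arranged in complementary pairs, such that
$$\frac1{12n}\sum_i\Big||S\cap A_i|-\frac n4\Big|\ge\frac{\sqrt n}{192}\qquad\text{for every }S\subseteq[n].\tag{11}$$

Because of the pairing, the average of $|S\cap A_i|$ is $|S|/2$. So (11) is automatic unless $n/4\le|S|\le3n/4$. Take $S$ in this range and a uniform $n/2$-subset $A$. The standard bounds $\binom tj\le2^t/\sqrt t$ and $\binom n{n/2}\ge2^n/\sqrt{2n}$ give, for every $j$,
$$P(|S\cap A|=j)\le\sqrt{\frac{2n}{|S|(n-|S|)}}\le\frac4{\sqrt n}.$$
At most $\sqrt n/24+1\le\sqrt n/16$ integers lie within $\sqrt n/48$ of $n/4$. Hence $|S\cap A|$ is one of them with probability at most $1/4$.

Draw $6n$ independent copies of $A$. By Hoeffding's inequality, this event occurs for at least half of them with probability at most $e^{-3n/4}<2^{-n}$. So there is a draw in which, for every such $S$, at least $3n$ of the sets deviate by at least $\sqrt n/48$. Adding the complements gives (11).

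Take the set source with $\mathcal Y=[l+n/4]$ and $B_i=\mathcal Y\setminus A_i$, and let $\rho=2/3$. Then $s=n/4$ and $M=12n(l-n/4)$. The number of function values, and hence the degree, is at most $12n\le d$. Using the pairing and the identity $x+2(s-x)^+=s+|x-s|$, equation (4) becomes
$$3\Big(l-\frac n4\Big)J(z)=z(\mathcal Y\setminus[n])+\frac n4+\frac1{12n}\sum_i\Big|z(A_i)-\frac n4\Big|.\tag{12}$$
The right side of (12) equals $n/4$ at $z=\frac12\mathbf 1_{[n]}$. By (11), it is at least $n/4+\sqrt n/192$ at every $\{0,1\}$-valued $z$. Therefore $\pi_u-\pi\ge\sqrt n/(576\,l)$, and Lemma 4(iv) completes the proof. ∎

### Proof of Theorem 3

Take a minimizer in (3), and put
$$\eta_i=\langle p_i,\xi_i\rangle,\qquad\mu_i=\max_j\langle p_i,\xi_j\rangle,\qquad z=\max_j\xi_j .$$
By (2), $\sum_i\eta_i\ge\pi(1)$, and $\sum_i\mu_i\ge\langle p,\xi_j\rangle\ge\pi(0)$ for any $j$. Hence
$$\pi_a(\rho)\ge\rho\,\pi(1)+(1-\rho)\,\pi(0).\tag{13}$$
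Here $\pi(0)=1-\max_{|L|=l}p(L)>0$.

(i) Let $K=\min\{k-1,l\}\ge2$. If $\rho\le1/2$, then (13) gives $\pi(\rho)\le\pi(0)\le2\pi_a(\rho)$.

Let $\rho\ge1/2$. From $z\le\sum_j\xi_j$ we get $\langle p_i,z\rangle\le\eta_i+(k-1)\mu_i$. Next, $z\le\xi_i+g_iz$, and $p_i(y)z(y)\le\mu_i$ for each $y$. Since $g_i(\mathcal Y)\le l$, we also get $\langle p_i,z\rangle\le\eta_i+l\mu_i$. Using the same $(g_j)$ in (2), and noting that $K\rho\ge1$,
$$\pi\le\sum_i\big[\eta_i+(1-\rho)K\mu_i\big]\le K\sum_i\big[\rho\eta_i+(1-\rho)\mu_i\big]=K\pi_a .$$

For sharpness, take the set source with $\mathcal Y=[l+1]$ and $B_i=\mathcal Y\setminus\{i\}$, $i\in[K+1]$. Let $K/(K+1)\le\rho<1$. The choice $g_j=\mathbf 1_{B_j}$ in (3) gives $M\pi_a\le(1-\rho)(K+1)$. On the other hand, (4) gives, for every feasible $z$,
$$MJ(z)\ge\sum_{y\in[K+1]}\big[(1-\rho)Kz(y)+\rho(1-z(y))\big]\ge(1-\rho)K(K+1).$$
Thus $\pi\ge K\pi_a$. Since $K+1\le k$, Lemma 4(iv) finishes the proof of (i).

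(ii) By (2), $\pi(\rho)\le\pi(0)$ and $\pi(\rho)\le\rho\pi(1)+1-\rho$. Average these bounds with weights $1-\rho$ and $\rho$, and use (13):
$$\pi(\rho)\le(1-\rho)\pi(0)+\rho^2\pi(1)+\rho(1-\rho)\le\pi_a(\rho)+\rho(1-\rho).$$

By (2) and (3), both $\pi$ and $\pi_a$ are $1$-Lipschitz in $\rho$. It therefore suffices to prove sharpness for rational $\rho=u/q\in(0,1)$. Take the set source with
$$B_i=\{y\in[q]^k:y_i\le u\},\quad i\in[k],\qquad l=|B_i|=\rho q^k .$$
For $i\ne j$ we have $|B_i\setminus B_j|=(1-\rho)l$. So $g_j=\mathbf 1_{B_j}$ in (3) gives $\pi_a\le(1-\rho)^2$.

Let $\phi(y)$ be the fraction of the sets $B_i$ that contain $y$. Since $s=|\mathcal Y\setminus B_i|$ and $M=kl$, equation (4) gives
$$J(z)=\frac1l\sum_{y\in\mathcal Y}\big[(1-\rho)\phi(y)z(y)+\rho(1-\phi(y))(1-z(y))\big]\ge\frac1{\rho q^k}\sum_{y\in[q]^k}\min\{(1-\rho)\phi(y),\ \rho(1-\phi(y))\}.$$
Points outside $\mathcal Y$ contribute zero to the last sum. For uniform $y\in[q]^k$, the fraction $\phi(y)$ tends to $\rho$ in probability as $k\to\infty$. So the right side tends to $1-\rho$, and $\pi-\pi_a\ge\rho(1-\rho)-o(1)$. ∎

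## IV. Discussion

The quality of the converse of [1] depends on how it is judged. For long lists it is accurate in absolute terms for every source. In relative terms, which matter when $\rho$ is close to $1$ and privacy is small, it can be off by the factor $\Phi(k,l)$. Asymptotically, no converse can improve on it by a larger factor.

Our lower bounds on $\pi$ pass through the minimax theorem. The responses that attain them solve a linear program, and we do not give them in closed form. The examples in Theorem 3 have degree greater than one, so they do not address the add-noise question of [1] for $Y=X$.

Three questions remain. Does $\sup_kR(k,l)$ equal the constant $\lfloor(l+2)^2/4\rfloor/(l+1)$ of [9] for every $l$? Does Theorem 1(ii) hold with the degree in place of $k$? What is the leading constant in Theorem 2(ii)?

## Appendix A. Proof of Lemma 4

(i) The rows of a $\rho$-QR are exactly the pmfs
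$$W(j|x)=\rho\,\mathbf 1(j=f(x))+(1-\rho)\,Q(j|x),$$
where $Q$ is an arbitrary stochastic matrix. The set $G$ is the convex hull of the indicators of lists of size at most $l$. Hence
$$\pi=\max_Q\ \min_{(g_j)\in G^k}\ \sum_xP_X(x)\sum_jW(j|x)\,\xi_j(h(x)).$$
The expression is affine in each argument, so the minimax theorem lets us interchange the two optimizations. Maximizing each row of $Q$ separately gives (2). Maximizing one common row for each $f^{-1}(i)$ gives (3).

Given $(g_j)$, put $a=\min_jg_j$ and $b_i=g_i-a$. This strategy has size at most $l$, and its value is one minus the objective in (2). Conversely, a strategy of size at most $l$ gives $g_i=a+b_i\in G$ with $\min_jg_j\ge a$. The objective is then at most one minus the value. Both maps preserve integrality.

(ii) Substitute $z=1-a$ and $\xi_i=1-a-b_i$. Strategies of size at most $l$ correspond to the constraints $0\le\xi_i\le z\le1$ and $\xi_i(\mathcal Y)\ge s$. One minus the value equals
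$$(1-\rho)\langle p,z\rangle+\rho\sum_i\langle p_i,\xi_i\rangle .$$
Furthermore,
$$\langle p_i,\xi_i\rangle=\int_0^\infty\xi_i(\{y:p_i(y)>\theta\})\,d\theta\ \ge\ \kappa_i(z).$$
Equality holds if $\xi_i$ is filled up to $z$ in nondecreasing order of $p_i$ until its total is $s$. This $\xi_i$ is integral when $z$ is.

For a set source, $\{y:p_i(y)\le\theta\}$ equals $\mathcal Y\setminus B_i$ for $0\le\theta<1/M$, and equals $\mathcal Y$ for $\theta\ge1/M$. This gives (4).

(iii) Assume $l'>l$. Arrange the strategy in $l'$ slots. Each core point has its own slot, and the $j$th remaining slot holds the $j$th point of every completion that has one. The value is a sum of contributions from the slots. Keeping the best $l$ slots leaves a strategy of size at most $l$ and value at least $Vl/l'\ge V-(l'-l)/l$.

(iv) For fixed alphabets, (1)–(3) are continuous in the array $(p_i(y))$. They are unchanged when predicate values of probability zero are appended. They are also unchanged when function values of probability zero are appended, since a new $g_j$ can copy an old one. Now add data points of small probability, each with a new function value and a new predicate value, and renormalize. ∎

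## Appendix B. Proof of Lemma 5

Let $U,U'$ be independent and uniform on $[0,1]$. For $\sigma,\beta\ge0$ with $\sigma+\beta\le1$, put
$$I(\sigma,\beta)=(1-\sigma-\beta)\ln(1-\sigma-\beta)-(1-\sigma)\ln(1-\sigma)-(1-\beta)\ln(1-\beta).$$
This function vanishes on both axes and has mixed derivative $1/(1-\sigma-\beta)$. Therefore
$$I(\sigma,\beta)=\sigma\beta\ \mathbb E\,\frac1{1-\sigma U-\beta U'}.\tag{14}$$

(i) By (14), for $0\le w\le1/4$,
$$\psi(w)=I(\sqrt w,\sqrt w)=\sum_{j\ge0}\mathbb E[(U+U')^j]\,w^{1+j/2}.$$
The claims follow from this series and $\psi(1/4)=\ln2$.

(ii) Average (14) with the same expression in which $U$ and $U'$ are exchanged. Convexity of $1/(1-x)$ and the inequality $(\sigma+\beta)/2\ge\sqrt{\sigma\beta}$ give $I(\sigma,\beta)\ge\psi(\sigma\beta)$.

If $t+r>n$, then $\omega=0$, and if $tr=0$, then $\omega=1$. The claims are clear in these cases. Otherwise $\omega=\binom{n-r}t/\binom nt$. With $H$ the binary entropy in nats, the standard type estimates are
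$$\frac{e^{NH(t/N)}}{N+1}\le\binom Nt\le e^{NH(t/N)}.$$
Since $H(\sigma)-(1-\beta)H\big(\sigma/(1-\beta)\big)=I(\sigma,\beta)$, they yield
$$\frac{e^{-nI(t/n,\,r/n)}}{n+1}\le\omega(n,t,r)\le(n+1)\,e^{-nI(t/n,\,r/n)}.$$
Both assertions follow. ∎
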